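\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Stability of birth-and-death processes in dimension 3]{Stability of three-dimensional birth-and-death processes with piece-wise constant $0$-homogeneous jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the birth-and-death processes on $\Z_+^3$ whose rates are positive and constant on each cone of a finite rational polyhedral partition of the orthant. Under non-degeneracy assumptions, which we show to hold for Lebesgue-almost all rates, we give necessary and sufficient conditions for positive recurrence and for transience. Jonckheere and Shneer obtained a sharp stability criterion in dimension $2$ and left dimension $3$ open.

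The conditions involve the second vector field, the eigenvalues of finitely many $2\times2$ return maps, and a finite matrix of scattering probabilities and gains.

An example shows that the process may be positive recurrent although one of its fluid limits diverges. It also shows that the local geometric condition used in dimension $2$ does not imply stability in dimension $3$.
\end{abstract}

\maketitle

\section{Introduction}

We consider birth-and-death processes $X$ on $\Z_+^N$ with $0$-homogeneous rates: the rates at $x$ depend only on the direction of $x$. Our subject is the case where the orthant is divided into finitely many polyhedral cones, with constant rates on each. Such rates appear in a queueing system whenever routing or service is decided by checking which queues are empty and by comparing weighted queue lengths. Coupled processors, shortest-queue routing and longest-queue service are examples.

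Jonckheere and Shneer \cite{JS} approach stability through the Foster--Lyapunov criterion. For discontinuous drifts $\delta$ they use a local condition $(A_1)$: for every $x\ne0$, some vector has a positive scalar product with $x$ and a uniformly negative one with the drifts near $x$. For piece-wise constant drifts and $N=2$, their Theorem~4 characterizes stability outside a negligible set of parameters. They observe that $(A_1)$ is not necessary for $N=3$, and ask for the second vector field and the stability conditions in dimension $3$ and higher. (We use the statements and numbering of the 2009 arXiv version.)

Other general methods are stochastic comparison, which needs monotone rates \cite{BJL}, and fluid limits. Stability of all fluid limits implies positive recurrence \cite{Dai,FMMP}, and for discontinuous drifts these limits solve a differential inclusion \cite{GG}. In general this gives only a sufficient condition. For reflecting Brownian motion, fluid stability is necessary in dimension $3$ \cite{BDH} but not in dimension $6$ \cite{Bra}.

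Exact criteria are known when the cones are the faces of the orthant, and there more general jumps are allowed. Malyshev and Menshikov \cite{MM} introduced induced chains and the second vector field, and treated $N\le3$; see also \cite{FMM}. Ignatyuk and Malyshev \cite{IM} treated $N=4$. In \cite{IM}, and in the work of Fayolle, Ignatyuk, Malyshev and Menshikov on two-dimensional complexes \cite{FIMM}, the fluid path chooses at random among several continuations. The use of these scattering probabilities, and the form of our conditions $(S_3)$ and $(T_3)$ below, come from those two papers. Critical walks on complexes are studied in \cite{MacM}. When the dimension is unrestricted, stability of walks in the orthant is undecidable \cite{Gam}.

\medskip

This paper makes three contributions, all for $N=3$, positive rates and an arbitrary rational polyhedral partition. First, under non-degeneracy assumptions, we describe the second vector field and the fluid limits. Second, under such assumptions, we determine exactly when $X$ is positive recurrent, null recurrent or transient, and we prove that the assumptions exclude only a null set of rates (Theorem~\ref{thm:main}). Interior discontinuities allow a fluid path to spiral to infinity without ever sliding. If the return map of such a spiral has radial eigenvalue $\mu>1$ and second eigenvalue $\nu$, the spiral is compatible with positive recurrence exactly when $\nu>\mu^2$. Third, we exhibit null recurrent processes that satisfy $(A_1)$. Thus Theorem~3 of the arXiv version of \cite{JS}, which asserts that $(A_1)$ is sufficient, fails in dimension $3$.

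\medskip

Section~\ref{sec:model} introduces the model. Section~\ref{sec:local} studies the process near a discontinuity. The classification is stated and proved in Section~\ref{sec:dim3}. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} lists what remains open.

\section{The model}\label{sec:model}

Let $\F$ be a finite partition of $\R_+^3$ into relatively open convex cones. We assume that the closure of each cone is generated by finitely many integer vectors, and that the relative interiors of its faces belong to $\F$. Cones of dimension $3$, $2$ and $1$ are called \emph{cells}, \emph{walls} and \emph{rays}, and are denoted by $\omega$, $w$ and $\rho$. We write $\sigma\preceq\sigma'$ if $\sigma\subset\overline{\sigma'}$, and $\sigma\prec\sigma'$ if also $\sigma\ne\sigma'$. The star $\St(\sigma)=\bigcup_{\sigma'\succeq\sigma}\sigma'$ is open in $\R^3_+$. Let $L_\sigma$ be the linear span of $\sigma$ and $\Pi_\sigma$ the orthogonal projection onto $L_\sigma^\perp$.

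The process $X$ on $\Z_+^3$ has rates
$$q(x,x+e_i)=\lambda_i^\sigma,\qquad q(x,x-e_i)=\phi_i^\sigma,\qquad x\in\sigma\in\F .$$
Here $\phi_i^\sigma=0$ if $\sigma\subset\{x_i=0\}$, and all other rates are strictly positive. The drift on $\sigma$ is $\delta^\sigma=\lambda^\sigma-\phi^\sigma$. After multiplying the rates by a constant, we regard them as transition probabilities of a discrete-time chain that stays put with the remaining probability. This does not change the classification. Positive constants $c$ and $C$ may change from line to line.

The \emph{local process} $X^\sigma$ lives on $\Z^3\cap(\R_+^3+L_\sigma)$ and has the rates of $\sigma'$ on $\sigma'+L_\sigma$, for each $\sigma'\succeq\sigma$. It is irreducible, and we may take $X=X^\sigma$ until $X$ leaves $\St(\sigma)$. The \emph{induced chain} $Y^\sigma=\Pi_\sigma X^\sigma$ is an irreducible Markov chain on a subset of a lattice. Note that $Y^{\{0\}}=X$.

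A cone $\sigma\ne\{0\}$ is \emph{ergodic} if $Y^\sigma$ is positive recurrent. The \emph{second vector field} assigns to it the mean $v^\sigma$ of the drift of $X^\sigma$ under the stationary law $\pi^\sigma$ of $Y^\sigma$. If $\ell$ is the duration of an excursion of $Y^\sigma$ from $0$ and $\Delta$ is the displacement of $X^\sigma$ during it, then
\begin{equation}\label{eq:exc}
E\Delta=v^\sigma E\ell .
\end{equation}
In particular $v^\sigma\in L_\sigma$. Every cell is ergodic, with $v^\omega=\delta^\omega$.

\section{Discontinuous drifts}\label{sec:local}

\subsection{Types of discontinuities}

An \emph{exit} of a wall or ray $\sigma$ is an ergodic cone $f\succ\sigma$ with $v^f\in f+L_\sigma$. This means that the motion with velocity $v^f$ leads from $\sigma$ into $f$.

\smallskip\noindent
Assumption $(H_1)$: $v^\sigma\notin L_{\sigma'}$ for every ergodic cell or wall $\sigma$ and every $\sigma'\prec\sigma$.
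\smallskip

A cell adjacent to a wall is then either an exit of that wall or has its drift pointing towards the plane of the wall. A wall is \emph{sliding} if it has no exit. It is \emph{crossing} if it has two adjacent cells and exactly one is an exit.

A ray is \emph{scattering} if it has an exit. It is a \emph{spiral} if all walls around it are crossing and are crossed in the same sense of rotation. A spiral $\rho$ has no exit. Following the drifts once around it multiplies the distance to $L_\rho$ by a constant $m_\rho>0$.

\smallskip\noindent
Assumption $(H_2)$: $m_\rho\ne1$ for every spiral $\rho$.
\smallskip

Both assumptions are in force in the rest of this section.

\subsection{Fluid limits}

Let $Z=Y^{\sigma_0}$ for some $\sigma_0\in\F$, and put $Z_R(t)=Z(Rt)/R$, with linear interpolation. This is a random element of the space of $1$-Lipschitz paths in $\Pi_{\sigma_0}\R_+^3$, equipped with locally uniform convergence. Open sets of points are understood relative to $\Pi_{\sigma_0}\R_+^3$.

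A path is \emph{negligible} if it has a neighborhood $\mathcal N$ such that $\sup_xP_x(Z_R\in\mathcal N)\le e^{-cR}$ for some $c>0$ and all large $R$. All other paths are \emph{fluid paths}. They form a closed set, which is invariant under time shifts by the Markov property.

\begin{lemma}\label{lem:hit}
Let $Q$ be compact and $O$ open, and suppose that every fluid path starting in $Q$ visits $O$. Then there are $t_0,c>0$ such that, for large $R$ and $\dist(x/R,Q)\le c$, the chain started at $x$ visits $RO$ within $t_0R$ steps with probability at least $1-e^{-cR}$.
\end{lemma}

\begin{proof}
The sets
$$F_j=\{u:\ \dist(u(0),Q)\le1/j,\ \ \dist(u(t),O^c)\le1/j\text{ for }t\le j\}$$
are compact and decreasing, and their intersection contains no fluid path. Hence some $F_j$ contains none. Cover it by finitely many neighborhoods $\mathcal N$ as above.
\end{proof}

We shall show that each $\sigma\neq\{0\}$ has one of the following properties, where $\tau_0$ is the first positive time at $0$.
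\begin{itemize}
\item[(E)] For some $\alpha>0$, the chain $Y^\sigma$ satisfies $E_ye^{\alpha\tau_0}\le e^{C(1+|y|)}$ for all $y$.
\item[(L)] $\sup_yP_y(\max_{k\le n}|Y^\sigma(k)|\le cn)\le Ce^{-cn}$ for all $n$.
\end{itemize}
Cells satisfy (E), and (E) implies that $\sigma$ is ergodic. Property (L) excludes this, since $Y^\sigma(n)/n\to0$ for an ergodic cone. The next lemma is an exponential form of the multi-step drift criterion of \cite{MM}.

\begin{lemma}\label{lem:dich}
Let $\sigma$ be a wall or a ray and let $G\subset\Pi_\sigma\R_+^3\setminus\{0\}$ be an open cone. Suppose that every fluid path $u$ of $Y^\sigma$ with $|u(0)|=1$ visits $G\cup\{|y|<1/2\}$, and that it visits $G\cap\{|y|>2\}$ if $u(0)\in\overline G$. Then {\rm(E)} holds if $G=\emptyset$, and {\rm(L)} holds otherwise.
\end{lemma}

\begin{proof}
Write $Y=Y^\sigma$. Put $V(y)=-|y|$ on $G$ and $V(y)=|y|$ elsewhere. For large $|y|$, Lemma~\ref{lem:hit} gives a stopping time $1\le\ell\le t_0|y|$ such that $V(Y(\ell))\le V(y)-|y|/2$ with probability at least $1-e^{-c|y|}$. In any case $V$ increases by at most $(2+t_0)|y|$. Take $\beta=c/(4+2t_0)$ and $0<\alpha\le\beta/(4t_0)$. Then
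\begin{equation}\label{eq:super}
E_ye^{\alpha\ell+\beta V(Y(\ell))}\le e^{\beta V(y)}e^{\beta|y|/4}\big(e^{-\beta|y|/2}+e^{-c|y|/2}\big)\le e^{\beta V(y)}
\end{equation}
outside a finite set $B=\{|y|<r_0\}$. Iterating these stopping times gives times $0=T_0<T_1<\cdots$. Let $\tau$ be the first of them at which $Y\in B$, and let $g(y)=E_y[e^{\alpha\tau};\tau<\infty]$. By \eqref{eq:super}, $g\le e^{\beta(V+r_0)}$.

If $G=\emptyset$, then $V\ge0$ and \eqref{eq:super} forces $\tau<\infty$. From $B$ the chain reaches $0$ in a bounded number of steps with probability bounded below. Repeated trials give (E), with a smaller $\alpha$.

If $G\ne\emptyset$, choose a state $y^*\in G$ with $|y^*|>r_0$, so that $P_{y^*}(\tau<\infty)<1$. For $y\in B$ let $\ell$ be the hitting time of $y^*$, truncated at a constant so large that $y^*$ can be reached from every point of $B$. For small $\alpha$, dominated convergence gives $\max_{y\in B}E_y[e^{\alpha\ell}g(Y(\ell))]<1$. Since $g=1$ on $B$, the function $W=e^{\beta V}+Kg$ with $K$ large makes $e^{\alpha T_k}W(Y(T_k))$ a supermartingale for all $k$. Also $e^{-\beta|y|}\le W(y)\le Ce^{\beta|y|}$.

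If $|Y|\le r$ up to time $n$, then $|Y(T_k)|\le(1+t_0)r+C$ at the first $T_k>n$. By the maximal inequality this has probability at most $Ce^{\beta(2+t_0)r-\alpha n}$. Taking $r$ to be a small multiple of $n$ proves (L).
\end{proof}

Under (E), for $m,k\ge1$ and $|\Pi_\sigma x|\le m$, we have
\begin{equation}\label{eq:dev}
P_x\big(|X^\sigma(k)-x-kv^\sigma|>Cm\big)\le Cke^{-cm^2/k}.
\end{equation}
Indeed, we may assume $m\le k$, since the jumps are bounded. Outside an event of probability $Cke^{-cm}$, the chain $Y^\sigma$ hits $0$ within $Cm$ steps and each of its next $k$ excursions lasts at most $m$. The variables $\Delta-\ell v^\sigma$ of these excursions are i.i.d., have an exponential moment, and are centered by \eqref{eq:exc}. Bernstein's inequality for their partial sums gives \eqref{eq:dev}.

\begin{lemma}\label{lem:rules}
Let $u$ be a fluid path of $Y^{\sigma_0}$ and let $\sigma\succeq\sigma_0$, $\sigma\neq\{0\}$. If $\sigma$ satisfies {\rm(E)}, then from a point of $\Pi_{\sigma_0}\sigma$ the path moves with velocity $\Pi_{\sigma_0}v^\sigma$ until it reaches the relative boundary of that cone. If $\sigma$ satisfies {\rm(L)}, the path does not stay in $\Pi_{\sigma_0}\sigma$ during any time interval.
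\end{lemma}

\begin{proof}
After a shift, $u(0)\in\Pi_{\sigma_0}\sigma$. For small $h$ and $\epsilon$, the chain started within $\epsilon R$ of $Ru(0)$ is a copy of $\Pi_{\sigma_0}X^\sigma$ for $hR$ steps. Under (E), apply \eqref{eq:dev} with $m=\epsilon R$ and $k=\lfloor hR\rfloor$. As $\epsilon$ is arbitrary, $u$ is negligible unless $u(h)=u(0)+h\Pi_{\sigma_0}v^\sigma$. Under (L), a path that stays in $\Pi_{\sigma_0}\sigma$ on $[0,h]$ is negligible.
\end{proof}

\begin{proposition}\label{prop:local}
A wall satisfies {\rm(E)} if it is sliding, and {\rm(L)} otherwise. A ray $\rho$ satisfies {\rm(L)} if it is scattering or is a spiral with $m_\rho>1$, and {\rm(E)} otherwise. A fluid path leaves a non-sliding wall or a scattering ray immediately, through an exit.
\end{proposition}

\begin{proof}
Let $w$ be a wall. Away from $0$, fluid paths of $Y^w$ move at constant speed, outwards in the exits and inwards in the other cells. Apply Lemma~\ref{lem:dich} with $G$ the union of the projected exits. If $w$ is not sliding, a path cannot rest on it. Any excursion from $w$ must begin in an exit and cannot return while in $\St(w)$. So the path leaves at once.

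Let $\rho$ be a ray. In the plane $L_\rho^\perp$, cells become sectors and walls become half-lines. Follow a fluid path of $Y^\rho$ until it hits $0$. It stays on any sliding half-line that it meets. It passes crossing half-lines always in the same sense, because it cannot turn back to the one just passed. So unless $\rho$ is a spiral, it is a broken line with a bounded number of sides. The last side either ends at $0$ or is infinite. By $(H_1)$, an infinite side lies in the projection of an exit $f$, and then the direction of the path tends to that of $\Pi_\rho v^f$.

If $\rho$ is not a spiral, let $G$ be the union of thin open cones around the vectors $\Pi_\rho v^f$, where $f$ runs over the exits. A path from $\overline G\setminus\{0\}$ starts in an exit, or is carried to an exit wall by an adjacent cell, and then goes to infinity. Hence Lemma~\ref{lem:dich} applies. For a spiral it applies with $G=\emptyset$ if $m_\rho<1$, and with $G$ the punctured plane if $m_\rho>1$.

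Finally, an excursion from a scattering ray has a first side, by the bound on the number of sides. This side lies in an exit, and we conclude as for walls.
\end{proof}

\subsection{Scattering}

We need a quantitative version of this description.

\begin{lemma}\label{lem:track}
Let $\sigma$ be an ergodic cone, a crossing wall or a scattering ray. Let $m\ge1$ and $|\Pi_\sigma x|\le m$. With $P_x$-probability at least $1-Ce^{-c\sqrt m}$,
$$|X^\sigma(k)-x-kv^f|\le C(m+k^{2/3})\quad\text{for all }k,$$
where $f=\sigma$ if $\sigma$ is ergodic, and $f$ is a random exit of $\sigma$ otherwise.
\end{lemma}

\begin{proof}
For an ergodic cone, replace $m$ by $m+k^{2/3}$ in \eqref{eq:dev} and sum over $k$, using $(m+k^{2/3})^2/k\ge(\sqrt m+k^{1/3})/2$.

Otherwise we may assume that $m$ is large. Fix a small $\epsilon$. Every fluid path of $Y^\sigma$ ends in an exit, so it visits the open set
$$\{y:\ |y-t\Pi_\sigma v^f|<\epsilon t\text{ for some exit $f$ and some }t>1\}.$$
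By Lemma~\ref{lem:hit}, with probability at least $1-e^{-cm}$ the chain reaches, within $Cm$ steps, a point $y$ with $|y-t\Pi_\sigma v^f|<\epsilon t$ and $m<t\le Cm$. From there run $X^f$ and apply the ergodic case with $\epsilon t$ in place of $m$. After $k$ further steps the projection is within $C_0\epsilon(t+k)$ of $(t+k)\Pi_\sigma v^f$, where $C_0$ does not depend on $\epsilon$. For small $\epsilon$ the process therefore stays in $\St(f)+L_\sigma$, where $X^f$ and $X^\sigma$ have the same rates. The bound for $X^f$ thus holds for $X^\sigma$.
\end{proof}

Write $\varepsilon_R$ for any quantity bounded by $Ce^{-cR^{1/3}}$. We use Lemma~\ref{lem:track} as follows. Let $y\in\sigma$, and for each possible $f$ choose a segment $\{y+tv^f:0<t<t_f\}\subset f$. The set $\R_+^3\setminus\St(\sigma)$ is a finite union of closed polyhedra, so its distance to $y+tv^f$ is at least $c(t_f-t)$. Start $X$ within $O(R^{2/3})$ of $Ry$ and take $m$ of order $R^{2/3}$. With probability $1-\varepsilon_R$, the process coincides with $X^\sigma$ up to time $Rt_f-O(R^{2/3})$. Since its jumps are bounded,
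\begin{equation}\label{eq:follow}
X(k)=Ry+kv^f+O(R^{2/3})\quad\text{for all }k\le Rt_f .
\end{equation}
This can be iterated along a broken line with a fixed number of sides. The constants are uniform when the vertices range over compact subsets of fixed cones.

For a scattering ray $\rho$, Lemma~\ref{lem:track} shows that $X^\rho(k)/k\to v^f$ almost surely, for a random exit $f$. An \emph{entrance} is a pair $a=(w,\rho)$, where $\rho$ is scattering and $w\succ\rho$ is a sliding wall that is not an exit of $\rho$. Thus $v^w$ points towards $L_\rho$.

\begin{lemma}\label{lem:p}
For each entrance $a=(w,\rho)$ there is a probability vector $p(a,\cdot)$ on the exits of $\rho$ such that, for lattice points $x\in w$,
$$\big|P_x(X^\rho(k)/k\to v^f)-p(a,f)\big|\le Ce^{-c|\Pi_\rho x|}.$$
\end{lemma}

\begin{proof}
Identify $\Pi_\rho(\Z^3\cap L_w)$ with $\Z$, with $w$ on the positive side. Let $H(k)$ be the probability in the statement when $\Pi_\rho x=k\geq1$, and let $H(k)=0$ for $k\le0$. At the visits of $Y^w$ to $0$, the process $\Pi_\rho X^w$ forms an irreducible random walk $S$ on $\Z$ with negative mean and an exponential moment. An excursion from $k$ is the same for $X^w$ and $X^\rho$ unless it lasts more than $ck$ steps. Hence $|H(k)-E_kH(S_1)|\le Ce^{-ck}$. The expected number of visits of $S$ to a site is bounded. So, if $\tau$ is the first time that $S\le m$,
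$$|H(k)-E_kH(S_\tau)|\le Ce^{-cm},\qquad k>m\geq1 .$$

The strict descending ladder height $D$ of $S$ has an exponential moment. Also $P(D=1)>0$: take steps with sum $-1$ and perform the non-negative ones first. Kendall's renewal theorem \cite[Theorem~15.1.1]{MT} says that the renewal probabilities $u_n$ of an aperiodic law with an exponential moment converge exponentially fast. Now
$$P_k(S_\tau=m-j)=\sum_{i=1}^{k-m}u_{k-m-i}P(D=i+j),\qquad j\ge0 .$$
For two starting points $k,k'\ge2m$, these laws therefore differ by at most $Ce^{-cm}$ in total variation. Thus $|H(k)-H(k')|\le Ce^{-cm}$, which proves the lemma.
\end{proof}

\section{Piece-wise constant drift in dimension 3}\label{sec:dim3}

The classification requires two global objects, cycles and routes.

A \emph{crossing path} is a broken line each of whose sides runs through a cell $\omega$ with velocity $\delta^\omega$, and whose vertices, apart from the end points, lie on crossing walls.

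A \emph{cycle} is a crossing path with vertices $x_0,\dots,x_k=\mu x_0$ on crossing walls $w_0,\dots,w_k=w_0$, where $k\geq1$ is minimal. Let $\omega_j$ be the cell of its $j$-th side. Projection along $\delta^{\omega_j}$ maps $L_{w_{j-1}}$ onto $L_{w_j}$, and the composition of these maps is the \emph{return map} $A:L_{w_0}\to L_{w_0}$. One eigenvalue of $A$ is $\mu$. The other is denoted by $\nu$ and is positive, see \eqref{eq:nu}. We identify cycles that differ by a dilation or by the choice of the first wall.

Let $f$ be an exit of a scattering ray $\rho$. Its \emph{route} starts at the unit vector of $\rho$, enters $f$, passes the crossing walls it meets, and slides with velocity $v^w$ if it meets a sliding wall $w$. It stops if it reaches a ray or the origin.

\smallskip\noindent
Assumption $(H_3)$: no crossing path with finitely many sides both starts and ends on a ray.

\noindent
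Assumption $(H_4)$: every cycle has $\mu\ne1$ and $\nu\notin\{\mu,\mu^2\}$.
\smallskip

A route that ends on a scattering ray has finitely many sides, by the proof of Proposition~\ref{prop:local}. By $(H_3)$ it arrives through an entrance $b$. For each entrance $a$ of $\rho$ we then draw an \emph{edge} $(a,f)$ from $a$ to $b(a,f)=b$. The \emph{gain} $\gamma(a,f)$ of this edge is the norm of the end point of the route. This defines a finite directed graph on the entrances.

\smallskip\noindent
Assumption $(H_5)$: on no simple circuit of this graph is the product of the gains equal to $1$.
\smallskip

For $s\ge0$ define a matrix indexed by the entrances:
$$M_{ab}(s)=\sum_{f:\ b(a,f)=b}p(a,f)\,\gamma(a,f)^s .$$
An irreducible class $I$ of $M(0)$ is \emph{closed} if the restriction of $M(0)$ to $I$ is stochastic. If $\pi$ is the stationary law of this restriction, put
$$\chi_I=\sum_{a\in I}\pi_a\sum_{f:\,p(a,f)>0}p(a,f)\log\gamma(a,f).$$

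The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $\F$ and $X$ be as in Section~\ref{sec:model}. For each $\F$, assumptions $(H_1)$--$(H_5)$ hold for Lebesgue-almost every choice of the positive rates. Under these assumptions, $X$ is positive recurrent if and only if all of the following hold:
\begin{itemize}
\item[$(S_1)$] $v^\sigma\notin\overline\sigma$ for every ergodic cone $\sigma$;
\item[$(S_2)$] every cycle has $\mu<1$ or $\nu>\mu^2$;
\item[$(S_3)$] there are no entrances, or $M(1)$ has spectral radius less than $1$.
\end{itemize}
Under the same assumptions, $X$ is transient if and only if at least one of the following holds:
\begin{itemize}
\item[$(T_1)$] $v^\sigma\in\sigma$ for some ergodic cone $\sigma$;
\item[$(T_2)$] some cycle has $\mu>\max(1,\nu)$;
\item[$(T_3)$] $\chi_I>0$ for some closed class $I$.
\end{itemize}
\end{theorem}

Condition $(S_1)$ is the analogue of the criterion of \cite{JS} in dimension $2$. The square in $(S_2)$ can be understood as follows. If $\nu>\mu>1$, the cycle carries the process outwards, but the noise pushes it off the cycle. The process completes $n$ turns with probability of order $(\mu/\nu)^n$, and these turns take a time of order $\mu^n$. The mean duration is thus governed by $\sum_n(\mu^2/\nu)^n$. Escape from unstable equilibria under noise is a classical effect, see \cite{Pem,Mik}.

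The proof occupies Subsections \ref{ss:steps}--\ref{ss:generic}.

\subsection{Cycles and routes}\label{ss:steps}

We first record the geometry of cycles. A crossing path is determined in both time directions by any one of its interior points. Hence the radial projection of a cycle onto the triangle $\{x_1+x_2+x_3=1\}$ is a simple closed polygon.

Its sides lie in distinct cells. Otherwise, join points of two sides by a segment inside their common cell. This segment is transversal to the projected motion. After a slight extension, it is crossed by the polygon at least twice and always in the same direction, contrary to the Jordan curve theorem. So there are finitely many possible sequences of walls. Under $(H_4)$ each carries at most two cycles, and the number of cycles is finite.

Let $n_j$ be the unit normal of $w_j$ pointing in the direction of crossing. Projection along $\delta^{\omega_j}$ preserves the form $\det(\delta^{\omega_j},\cdot,\cdot)$. Therefore
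\begin{equation}\label{eq:nu}
\det A=\prod_{j=1}^k\frac{\langle n_{j-1},\delta^{\omega_j}\rangle}{\langle n_j,\delta^{\omega_j}\rangle},
\qquad
\nu=\frac{\det A}{\mu}=\prod_{j=1}^{k}\frac{\dist(x_j,L_{w_{j-1}})}{\dist(x_j,L_{w_{j+1}})},
\end{equation}
where $w_{k+1}=w_1$. For the second formula, replace $\delta^{\omega_j}$ by its multiple $x_j-x_{j-1}$.

Fix a cycle. Let $r,z$ be linear coordinates on $L_{w_0}$ with $r\circ A=\mu r$, $z\circ A=\nu z$ and $r(x_0)>0$, so that $z(x_0)=0$. Extend them to $\R^3$ by orthogonal projection. Let $\T$ be the set of lattice points within distance $1$ of $L_{w_0}$ with $|z|\le\epsilon_0r$. We take $\epsilon_0$ so small that crossing paths from the points of $w_0$ with $|z|\le\epsilon_0r$ stay close to the cycle, and away from other cycles, for a full turn.

\begin{lemma}\label{lem:turn}
Start $X$ at a point of $\T$ with coordinates $(r,z)$ and $r$ large. There are a stopping time $\ell\le Cr$ and an event $\G$ (a \emph{good turn}), determined at time $\ell$, with $P(\G)=1-\varepsilon_r$ and the following properties. On $\G$ the process avoids $0$ and ends within distance $1$ of $L_{w_0}$, with coordinates
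$$r'=\mu r+O(r^{2/3}),\qquad z'=\nu z+\sqrt{\mu r}\,\xi=\nu z+O(r^{2/3}).$$
Moreover $E[\xi^2;\G]\le C$, and $\xi$ converges in law to $N(0,\varsigma^2)$, for some $\varsigma>0$, when $r\to\infty$ and $z/r\to0$.
\end{lemma}

\begin{proof}
Let $\ell_0=0$, let $\ell_j$ be the first time after $\ell_{j-1}$ within distance $1$ of $L_{w_j}$, and put $\ell=\min(\ell_k,\lfloor Cr\rfloor)$. Let $\G$ be the event that $\ell=\ell_k$ and that until then $X$ stays within $Cr^{2/3}$ of the crossing path from $(r,z)$. Apply \eqref{eq:follow} for slightly more than one turn. The walls are crossed transversally, so $P(\G)=1-\varepsilon_r$, and on $\G$ each $\ell_j$ is within $O(r^{2/3})$ of the corresponding deterministic time. This gives the $O(r^{2/3})$ bounds.

Define linear forms $\Psi_j\ne0$ on $\R^3$ by $\Psi_j(\delta^{\omega_j})=0$, by $\Psi_k=z$ on $L_{w_0}$, and by $\Psi_j=\Psi_{j+1}$ on $L_{w_j}$ for $j<k$. Then $\Psi_1=\nu z$ on $L_{w_0}$. Hence, on $\G$,
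$$z'-\nu z=\sum_j\Psi_j\big(X(\ell_j)-X(\ell_{j-1})\big)+O(1)=\mathsf M+O(1+\mathsf N).$$
Here $\mathsf M$ is the martingale part of the sum, stopped at $\ell$, and $\mathsf N$ is the total number of times $n\in[\ell_{j-1},\ell_j)$ with $X(n)\notin\omega_j$. Lemma~\ref{lem:track}, applied to each wall, gives $P(\mathsf N>Cm;\G)\le Ce^{-c\sqrt m}$.

The martingale has at most $Cr$ bounded increments, so $E\mathsf M^2\le Cr$. When $r\to\infty$ and $z/r\to0$, its predictable variation divided by $r$ converges in probability to a constant. This constant is positive because all rates in a cell are positive. For a martingale with bounded increments this implies asymptotic normality \cite[Corollary~3.1]{HH}.
\end{proof}

With $\zeta=z/\sqrt r$ and $\kappa=\nu/\sqrt\mu$, a good turn gives
\begin{equation}\label{eq:zeta}
\zeta'=(1+O(r^{-1/3}))(\kappa\zeta+\xi).
\end{equation}
If $\mu>1$ and $r$ is large, the relative errors in $r$ have a small sum. After $j$ successive good turns we then have
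\begin{equation}\label{eq:rj}
\tfrac12\mu^jr\le r_j\le2\mu^jr .
\end{equation}

We turn to routes. For each entrance $a=(w,\rho)$ choose a half-line $d_a\subset w$ so close to $\rho$ that the slide from $d_a$ ends on $\rho$ and every route arriving through $a$ passes $d_a$. The \emph{gate} $D_a$ is the set of lattice points of $w$ in a thin closed cone around $d_a$. We take the gates disjoint. For $x\in D_a$, its \emph{size} $r(x)$ is the norm of the end point of the slide from $x$. It is linear in $x$ and comparable to $|x|$. On the first side of the route of each exit $f$ of $\rho$, fix an interior point $y_f$.

\begin{lemma}\label{lem:route}
Let $x\in D_a$ have large size $R$. There are a stopping time $\ell\le CR$ and disjoint events $\G_f$, determined at time $\ell$, with $|P(\G_f)-p(a,f)|\le\varepsilon_R$. On $\G_f$ we have $\ell\ge cR$ and the process avoids $0$. If $(a,f)$ is an edge, it ends in $D_{b(a,f)}$ with size $\gamma(a,f)R+O(R^{2/3})$. Otherwise it ends at $Ry_f+O(R^{2/3})$.
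\end{lemma}

\begin{proof}
Apply \eqref{eq:follow} along the slide to $\rho$, and then along the chosen route up to $d_{b(a,f)}$ or $y_f$. In the first case, (E) brings the process to the wall in $O(R^{2/3})$ further steps, with probability $1-\varepsilon_R$. The slide and the beginning of the route lie in a compact subset of $\St(\rho)$. So, with probability $1-\varepsilon_R$, the exit taken is that of $X^\rho$ started at $x$. Its law is given by Lemma~\ref{lem:p}.
\end{proof}

We call the evolution up to time $\ell$ a \emph{passage}.

\subsection{Instability conditions}\label{ss:inst}

We show that each $(T_i)$ implies transience and that each $(S_i)$ is necessary for positive recurrence. By irreducibility, it suffices to find a state $x$ with $P_x(\tau_0=\infty)>0$ or with $E_x\tau_0=\infty$, respectively.

\medskip\noindent\emph{Cones.}
Suppose $v^\sigma\in\sigma$. Start at $Ry$, where $y\in\sigma\cap\Z^3$ and $R$ is a large integer. The distance from $Ry+kv^\sigma$ to $\R^3_+\setminus\St(\sigma)$ is at least $c(R+k)$. By Lemma~\ref{lem:track} with $m=\sqrt R$, the process stays in $\St(\sigma)$ forever with positive probability. So it is transient.

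By $(H_1)$, the only other way for $(S_1)$ to fail is that $v^\rho=0$ for an ergodic ray $\rho$. We call such a ray \emph{idle}. Number its lattice points $r=1,2,\dots$. The displacement of $X^\rho$ in one excursion has mean zero, positive variance and an exponential moment. Say that an excursion from $r$ \emph{fails} if it lasts more than $\epsilon r$ steps, with $\epsilon$ small. This has probability at most $Ce^{-cr}$, and otherwise the excursion is the same for $X$. If $r'$ is its end point, Taylor's formula gives, for all $r$ above some $r_0$,
\begin{equation}\label{eq:idle}
E[r'+1/r';\text{no failure}]\ge r+1/r,\qquad E[\sqrt{r'};\text{no failure}]\le\sqrt r-r^{-2}.
\end{equation}
Thus $r+1/r$, set to $0$ at a failure and stopped when $r\le r_0$, is a submartingale. The conditional means of its absolute increments are bounded. If $E\tau_0$ were finite, optional stopping would bound the initial value by $r_0+1$. This is false for a distant starting point.

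\medskip\noindent\emph{Cycles.}
Suppose $\mu>\max(1,\nu)$. For large $r$, a good turn from $\T$ ends in $\T$. By \eqref{eq:rj}, all turns are good with positive probability, and $X$ is transient.

By $(H_4)$, the only other way for $(S_2)$ to fail is that $\mu>1$ and $\nu=\mu^{1+\alpha}$ with $0<\alpha<1$. Then $\kappa=\mu^{\alpha+1/2}>1$. Start with $|\zeta|\le1$ and $r$ large. As long as the turns are good and start in $\T$,
$$|z_j|\le C\nu^j\sqrt r\,\Big(1+\sum_{i<j}\kappa^{-i}|\xi_i|\Big).$$
The sum over all these turns has bounded mean, and the probability of meeting a bad turn is small. So with probability at least $1/2$ the process keeps making good turns while $\mu^{\alpha j}\le c\sqrt r$. On this event it reaches norm $cr^{1+1/(2\alpha)}$ before hitting $0$.

For the Gaussian recursion $\zeta_{j+1}=\kappa\zeta_j+\xi_j$ with $|\zeta_0|\le1$, the variable $\zeta_m$ has mean $O(\kappa^m)$ and standard deviation of order $\kappa^m$. Hence $P(|\zeta_m|<1)\ge2c_0\kappa^{-m}$, with $c_0>0$ independent of $m\geq1$. Fix $m$. By Lemma~\ref{lem:turn} and \eqref{eq:zeta}, from any point with $|\zeta|\le1$ and $r$ large enough, $X$ makes $m$ good turns ending with $|\zeta|\le1$ with probability at least $c_0\kappa^{-m}$. Repeat this $n$ times and then use the previous paragraph. We obtain
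$$E\tau_0\ge c\Big(c_0\,\mu^{m(\alpha+1/2)(1/\alpha-1)}\Big)^n\qquad\text{for all }n .$$
For large $m$ the bracket exceeds $1$, so $E\tau_0=\infty$.

\medskip\noindent\emph{Scattering.}
Fix $c_1,\chi>0$. Call a path $(a_j,f_j)_{j<n}$ of edges with positive probabilities \emph{fast} if $\Gamma_j=\prod_{i<j}\gamma(a_i,f_i)\ge c_1e^{j\chi/2}$ for all $j\le n$. Start in $D_{a_0}$ with large size $R$. Along a fast path, the relative errors in Lemma~\ref{lem:route} have a small sum, uniformly in $n$. Hence $X$ follows this path, with sizes between $R\Gamma_j/2$ and $2R\Gamma_j$, with probability at least $\frac12\prod_jp(a_j,f_j)$.

Under $(T_3)$, take $\chi=\chi_I$ and $c_1$ small. By the law of large numbers, the Markov chain on $I$ with edge probabilities $p$ is fast forever with positive probability. So $X$ is transient.

If $(S_3)$ fails, the restriction of $M(1)$ to some irreducible class $I$ has Perron root $\varrho\ge1$ and a right eigenvector $h>0$. On the edges inside $I$ define the transition probabilities
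$$\tilde p(a,f)=p(a,f)\gamma(a,f)\,h_{b(a,f)}/(\varrho h_a).$$
Let $\chi$ be the stationary mean of $\log\gamma$ for this chain. The stationary mean of $\log(\tilde p/p)$ equals $\chi-\log\varrho$. By Jensen's inequality it is non-negative, and it vanishes only if $\tilde p=p$. So $\chi\ge0$. If $\chi=0$, then $\varrho=1$ and $\gamma(a,f)=h_a/h_{b(a,f)}$ on the edges of $I$ with $p>0$, which contradicts $(H_5)$. Thus $\chi>0$.

For small $c_1$, the $\tilde p$-chain is therefore fast forever with positive probability. The $n$-th passage along a fast path lasts at least $cR\Gamma_n$. Hence
$$E\tau_0\ge c\sum_n\ \sum_{\text{fast paths of length }n}\Gamma_n\prod_{j<n}p(a_j,f_j)\ \ge\ c\sum_n\varrho^n\,\tilde P(\text{fast up to }n)=\infty .$$

\subsection{Stability conditions}\label{ss:stab}

In this subsection we assume that $(T_1)$ and $(T_2)$ both fail, as they do under $(S_1)$ and $(S_2)$. Let $\Gamma$ be the union of all positive dilations of the cycles with $\mu>1$. The first step is an argument of Poincar\'e--Bendixson type.

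\begin{lemma}\label{lem:PB}
Let $u$ be a fluid path of $X$, stopped at the origin, with $u(0)\notin\Gamma\cup\{0\}$. Then $u$ arrives at a scattering ray through an entrance, or reaches an idle ray, or has $\inf_t|u(t)|=0$.
\end{lemma}

\begin{proof}
Suppose that none of these occurs. Since $(T_1)$ fails, $u$ meets no ergodic ray. Nor does it meet a sliding wall: the slide would end at the origin or on a ray that is not a spiral, hence is ergodic or scattering.

By Lemma~\ref{lem:rules}, $u$ is in a cell at some time. It then follows a crossing path until it meets a ray. Its vertices can accumulate in finite time only on a spiral. A spiral can be reached only if $m_\rho<1$, and then it is ergodic. So the only rays that $u$ can meet from now on are scattering. After leaving one it meets no ray again, by $(H_3)$. Each cell is left in finite time, as $(T_1)$ fails. Thus $u$ is eventually a crossing path with infinitely many sides, finitely many in each bounded time interval.

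Project this path radially onto the triangle. The image is a cycle or a simple curve. In the second case, the arc between two successive crossings of a wall and the piece of wall between them form a Jordan curve, which the path cannot cross later. So in both cases the crossing points on each wall form a monotone sequence. The next wall is determined by the crossing point through a partition into finitely many intervals. Hence the sequence of walls is eventually periodic, and its period $w_0,\dots,w_{k-1}$ consists of distinct walls. Let $A$ be the corresponding return map.

Divide the vertices of the $n$-th turn by the norm of the first one. They converge to points $x_j^*\in\overline{w_j}\setminus\{0\}$ with $x_k^*=Ax_0^*=\mu x_0^*$ for some $\mu>0$. By $(H_1)$, each side of positive length of this limit runs through an open cell.

Suppose that some $x_j^*$ lies on a ray $\rho$. If some side has positive length, the limit, continued by dilation, contains a crossing path from a ray to a ray. This contradicts $(H_3)$. Otherwise $u$ circles around $\rho$, so $\rho$ is a spiral and $A$ has eigenvalues $1$ and $m_\rho$. Convergence of the directions to $\rho$ forces $m_\rho<1$. Then the durations of the turns are summable, which is again a contradiction.

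So the limit is a cycle. If $\mu<1$, then $\inf|u|=0$. If $\mu>1$, then $\nu>\mu$, and the direction of $A^nx$ can converge to that of $x_0^*$ only if $x$ is a multiple of $x_0^*$. Then $u$ meets $\Gamma$. Fluid paths are determined backwards in time in cells and on crossing walls, so $u(0)\in\Gamma$. Both cases are excluded.
\end{proof}

For an idle ray $\rho$, let $D_\rho=\rho\cap\Z^3$ be a further gate, with size $r$ as in \eqref{eq:idle}. Surround each $d_a$ and each idle ray by a thin open cone, $O_a$ or $O_\rho$. By (E), from a point $x$ of such a cone the process reaches the corresponding gate within $|x|/2$ steps with probability at least $1-Ce^{-c|x|}$.

Let $U$ be a closed conic neighborhood of $\Gamma$, disjoint from these cones. We take it so thin that the following three properties hold.
\begin{itemize}
\item From $x\in U$, the process reaches the set $\T$ of the nearby cycle within $C|x|$ steps, at a point of norm at least $c|x|$, with probability $1-\varepsilon_{|x|}$. Indeed, Lemma~\ref{lem:hit} brings it close to the last side of the cycle, and then \eqref{eq:follow} applies.
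\item If a good turn from a distant point ends in $U$, it ends in $\T$.
\item The norm of a fluid path can decrease only by a bounded factor while the path stays in $U$. Indeed, the path then turns with the cycle, and each turn multiplies $r$ by $\mu>1$.
\end{itemize}
Put $N_\eta=\{0<|y|<\eta\}\setminus U$. By the third property, a fluid path with $u(0)\ne0$ and $\inf|u|=0$ visits $N_\eta$ for every $\eta>0$. Routes do not meet $\Gamma$, by backward uniqueness. Lemma~\ref{lem:PB} now gives two facts, for every $\eta>0$.
\begin{itemize}
\item[(F1)] If $(a,f)$ is not an edge, every fluid path from $y_f$ visits $N_\eta$ or some $O_\rho$.
\item[(F2)] Every fluid path from a point outside $\Gamma\cup\{0\}$ visits $N_\eta$, some $O_\rho$, or some $O_a$.
\end{itemize}
For (F2), note that a path arriving through an entrance continues along a route. This route passes some $d_b$ or is covered by (F1).

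Call a closed class \emph{critical} if $\chi_I=0$. The gates of critical classes and of idle rays are the \emph{critical gates}. Let $M'(s)$ be the restriction of $M(s)$ to the entrances outside the critical classes.

\begin{proposition}\label{prop:lyap}
Let $0<s\le1$. Suppose that $\nu>\mu^{1+s}$ for every cycle with $\mu>1$, and that $M'(s)$ is empty or has spectral radius less than $1$. Then $X$ is recurrent. If moreover $s=1$ and there are no critical gates, $X$ is positive recurrent.
\end{proposition}

\begin{proof}
Let $h=\sum_{n\geq0}M'(s)^n\mathbf 1$, so that $h\geq\mathbf 1$ and $M'(s)h=h-\mathbf 1$. Choose $\beta\in(0,1)$ with $\mu^{s+\beta}<\nu^\beta$ for all cycles with $\mu>1$. For such a cycle, let $\Xi$ have law $N(0,\varsigma^2/(\kappa^2-1))$ and put
$$F(\zeta)=E|\zeta+\Xi|^{-\beta},\qquad W_0=r^{s+\beta/2}F(z/\sqrt r).$$
The function $F$ is positive, bounded and continuous, and $F(\zeta)\sim|\zeta|^{-\beta}$ at infinity. Hence $cr^s\le W_0\le Cr^{3/2}$ when $|z|\le r$ and $r\ge1$. If $\xi$ is an independent $N(0,\varsigma^2)$ variable, then $\xi+\Xi$ has the law of $\kappa\Xi$, so
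\begin{equation}\label{eq:F}
EF(\kappa\zeta+\xi)=\kappa^{-\beta}F(\zeta).
\end{equation}

For large $|x|$ define
$$W(x)=\begin{cases}
h_a\,r(x)^s&\text{on a non-critical gate }D_a,\\
\epsilon_1r(x)^s&\text{on a critical gate},\\
K'W_0(x)&\text{on the sets }U\cap\T,\\
|x|^2&\text{on the rest of }U,\\
K|x|^s&\text{elsewhere},
\end{cases}$$
and put $W=0$ at the remaining states. The constants $K$, $\epsilon_1\le1$ and $K'$ are chosen below, in this order. We take $K$ so large that $W\le K|x|^s$ outside $U$. For large $|x|$ we have $c|x|^s\le W\le C|x|^2$.

We claim that for some $\theta<1$, and for every $x$ outside a finite set $B$, there is a finite stopping time $\ell\ge1$ with
\begin{equation}\label{eq:drift}
E_xW(X(\ell))\le\theta W(x).
\end{equation}
In Cases 1--4 we shall have $\ell\le C|x|$, so events of probability $\varepsilon_{|x|}$ contribute $o(1)$.

\smallskip\noindent\emph{Case 1: $x$ is outside $U$ and the gates.}
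Let $\eta^s=1/4$. Apply (F2) and Lemma~\ref{lem:hit} with $R=|x|$ and with $Q$ the set of unit vectors outside the interior of $U$. Stop if the process enters $RN_\eta$; there $W\le KR^s/4$. Otherwise it enters some $O_a$ or $O_\rho$ at a point of norm at least $\eta R$, and we stop at the gate. There $W\le CR^s$, with $C$ independent of $K$ and $\epsilon_1$. Take $K\ge4C$.

\smallskip\noindent\emph{Case 2: $x$ is in a non-critical gate $D_a$ and has size $R$.}
Let $K\eta^s=1/4$ and make one passage. If $(a,f)$ is not an edge, continue by (F1) and Lemma~\ref{lem:hit} to $RN_\eta$ or to the gate of an idle ray. Then
$$E_xW(X(\ell))\le R^s\big(h_a-1+K\eta^s+C\epsilon_1+o(1)\big).$$
Choose $\epsilon_1$ with $C\epsilon_1\le1/4$.

\smallskip\noindent\emph{Case 3: $x\in U\cap\T$.}
Make one turn. Take $K'$ so large that $W\le K'W_0$ on $\T$ and at the end of every good turn. We show that, as $r\to\infty$,
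$$E[F(\zeta');\G]/F(\zeta)\to\kappa^{-\beta}\quad\text{uniformly on }\T .$$
It suffices to consider sequences along which $\zeta$ has a finite or infinite limit. For a finite limit, use \eqref{eq:zeta}, Lemma~\ref{lem:turn} and \eqref{eq:F}. For an infinite limit, use \eqref{eq:zeta}, the asymptotics of $F$, and
$$P(|\xi|>|\zeta|^{3/4};\G)\le C|\zeta|^{-3/2}=o(F(\zeta)).$$
Hence $E_xW(X(\ell))/W(x)\le\mu^{s+\beta/2}\kappa^{-\beta}+o(1)$, and $\mu^{s+\beta/2}\kappa^{-\beta}=\mu^{s+\beta}\nu^{-\beta}<1$.

\smallskip\noindent\emph{Case 4: $x$ is in the rest of $U$.}
Run the process to $\T$. Then $E_xW(X(\ell))\le C|x|^{3/2}=o(W(x))$.

\smallskip\noindent\emph{Case 5: $x$ is in a critical gate and has size $R$.}
We define \emph{moves} and a function $\Phi$. On an idle ray, a move is an excursion, interrupted if it fails, and $\Phi=\sqrt r$. In a critical class $I$, a move consists of $|I|$ passages. It fails as soon as one of them ends outside the events $\G_f$ with $p(a,f)>0$.

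Since $\chi_I=0$, the equation $g_a=\sum_fp(a,f)(\log\gamma(a,f)+g_{b(a,f)})$ has a solution on $I$. Put $\Lambda=\log r+g_a$ on $D_a$ and $\Phi=\sqrt\Lambda$. Up to an error $O(r^{-1/3})$, a passage changes $\Lambda$ by $\log\gamma(a,f)+g_{b(a,f)}-g_a$. This quantity has mean zero under $p(a,\cdot)$, and by $(H_5)$ it is non-zero on some edge of $I$ with $p>0$. So over a successful move the increment of $\Lambda$ is bounded, has mean $O(r^{-1/3})$, and has variance bounded below.

By Taylor's formula, and by \eqref{eq:idle} for idle rays, a move from a large size $r$ satisfies
$$E[\Phi';\text{no failure}]\le\Phi-r^{-2}.$$
Repeat moves until one fails or $r^s\le R^s/4$, and set $\Phi=0$ at a failure. Then $\Phi_n+\sum_{j<n}r_j^{-2}$ is a non-negative supermartingale, so it is almost surely bounded. If the procedure never stopped, the $r_j$ would be bounded and the sum would diverge. So it stops, and $E\sum_jr_j^{-2}\le CR$. The contribution of failures to $EW$ is at most $E\sum_jCr_j^2\varepsilon_{r_j}=o(1)$, because all $r_j\ge cR$. Hence $E_xW(X(\ell))\le W(x)/4+o(1)$.

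\smallskip
This proves \eqref{eq:drift}. Iterate these stopping times until one of them finds the process in $B$. The mean of $W$ after $n$ iterations, on the event that this has not yet happened, is at most $\theta^nW(x)$. So $B$ is reached almost surely and $X$ is recurrent. If $s=1$ and Case 5 is absent, then $\ell\le CW$, and the mean hitting time of $B$ is at most $CW(x)/(1-\theta)$. An irreducible chain with bounded jumps and this property is positive recurrent.
\end{proof}

Assume $(S_1)$--$(S_3)$. There is no idle ray. There is no critical class either, since by Jensen's inequality $M(1)$ would have Perron root at least $1$ on it. Proposition~\ref{prop:lyap} with $s=1$ gives positive recurrence.

Assume instead only that $(T_1)$--$(T_3)$ all fail. Cycles with $\mu>1$ have $\nu>\mu$. On a class that is not closed, the Perron root of $M(0)$ is less than $1$. On a closed non-critical class, the Perron root of $M(s)$ equals $1$ at $s=0$ and has derivative $\chi_I<0$ there. So Proposition~\ref{prop:lyap} applies with a small $s$, and $X$ is recurrent. Both equivalences in Theorem~\ref{thm:main} are proved.

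\subsection{The negligible set of parameters}\label{ss:generic}

It remains to show that $(H_1)$--$(H_5)$ hold almost everywhere. We begin with the conditions that involve only the drifts of the cells. These drifts are a surjective linear image of the rates, so it suffices to exclude null sets of drifts.

For cells, $(H_1)$ excludes finitely many hyperplanes. The number $m_\rho$ is given by the first product in \eqref{eq:nu}, a non-constant rational function. This settles $(H_2)$.

For $(H_3)$ we use the idea of rotated vector fields \cite{Duff}. Fix the two rays and the finite sequence of cells and walls; there are countably many choices. The drifts admitting such a path form a semi-algebraic set, so it suffices to show that this set has empty interior. Suppose that it has an interior point, and write the path as $x_j=x_{j-1}+t_j\delta^{\omega_j}$, $1\le j\le k$.

Each side runs from the boundary of its cell $\omega$ to the boundary, so $\pm\delta^\omega\notin\overline\omega$. Hence some linear form vanishes on $\delta^\omega$ and is positive on $\overline\omega\setminus\{0\}$. Write it as $\det(\cdot,\delta^\omega,b^\omega)$. Replace $\delta^\omega$ by $\delta^\omega+\epsilon b^\omega$, keep $x_0$ fixed, and let a dot denote the derivative at $\epsilon=0$. Then
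$$\det(x_j,\delta^{\omega_j},\dot x_j)=\det(x_{j-1},\delta^{\omega_j},\dot x_{j-1})+t_j\det(x_j,\delta^{\omega_j},b^{\omega_j}),$$
and the last term is positive. At a crossing wall, $x_j$ and $\dot x_j$ lie in the plane of the wall and both drifts point to the same side. So $\det(x_j,\delta^{\omega_{j+1}},\dot x_j)$ has the sign of $\det(x_j,\delta^{\omega_j},\dot x_j)$. By induction $\det(x_k,\delta^{\omega_k},\dot x_k)>0$. Thus $x_k$ leaves its ray, a contradiction.

For $(H_4)$, fix the walls of a cycle. Its $k$ cells are distinct, and their drifts are $(x_j-x_{j-1})/t_j$ with $x_k=\mu x_0$. This is a smooth map into $\R^{3k}$ of the following $3k$ parameters: the points $x_j\in w_j$, $0\le j<k$, with $|x_0|=1$, the times $t_j$, and $\mu$. By \eqref{eq:nu}, $\nu$ does not depend on $\mu$. So each of the equations $\mu=1$, $\mu=\nu$, $\mu^2=\nu$ defines a null set of parameters, and its image is null.

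Now fix cell drifts outside these null sets, with the drifts of adjacent cells linearly independent. Let $w$ be a sliding wall and $q$ the vector of its own rates. Conditioning on the first jump in \eqref{eq:exc} gives $v^w=\pi^w(0)Hq$, where $H$ is linear and depends only on the rates of the adjacent cells.

The map $H$ is onto $L_w$. For a wall in the boundary of the orthant, vary the rates tangent to it. For an interior wall, let $P$ be the plane spanned by the two cell drifts. If $q$ equals the rates of one of the cells, $v^w$ is a non-zero vector of $P$. If $\delta^w\notin P$, then $v^w\notin P$.

Write $v^w=v_1\rho_1+v_2\rho_2$, where $\rho_1,\rho_2$ are the unit vectors of the rays of $w$. It now suffices to exclude a null set of the slopes $t_w=v_1/v_2$. This gives $(H_1)$ for walls. A route that joins $\overline w$ at $y_1\rho_1+y_2\rho_2$ has gain $y_1-y_2t_w$ if it slides to $\rho_1$, and then $y_2>0$. It has gain $y_2-y_1/t_w$ if it slides to $\rho_2$, and then $y_1>0$. The joining point depends only on the cell drifts. A simple circuit uses each of the two entrances of $w$ at most once. So its product of gains is a non-constant rational function of the slope of any wall that it uses. Only finitely many circuits are possible, and $(H_5)$ follows. The proof of Theorem~\ref{thm:main} is complete. \qed

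\subsection{Algorithm}

The theorem reduces the classification to the following steps.
\begin{itemize}
\item Step 1: find the sliding and crossing walls from the cell drifts, and compute $v^w$ from the one-dimensional chains $Y^w$.
\item Step 2: find the exits of each ray. Obtain $v^\rho$ for the ergodic rays, and $p(a,f)$ for the rays with several exits, from the planar chains $Y^\rho$.
\item Step 3: for each closed sequence of distinct crossing walls, diagonalize $A$ and keep the eigenvectors that give cycles.
\item Step 4: follow the routes, form $M(s)$, and check $(S_1)$--$(S_3)$ and $(T_1)$--$(T_3)$.
\end{itemize}

\begin{remark}
We give no closed formulas for the quantities in Step 2. Stationary laws of planar chains already enter the stability conditions of three coupled processors \cite{FMM,BJL}.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{An outward cycle}

\begin{example}\label{ex:cycle}
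Let $J(x_1,x_2,x_3)=(x_3,x_1,x_2)$, $g_1=(5,1,2)$, $g_2=Jg_1$ and $g_3=Jg_2$. The cells are the inner cell spanned by $g_1,g_2,g_3$ and the outer cells $\omega,J\omega,J^2\omega$, where $\omega$ is spanned by $e_1,e_2,g_2,g_1$:
$$\omega=\{2x_2-x_3>0,\ \ x_1-2x_3>0,\ \ x_3>0,\ \ 9x_1+x_2-23x_3>0\}.$$
Fix $1<t<2$ with $t^2\ne5/2$, and put $K=36/(2-t)$. On $J^i\omega$ the drift is $J^i\delta$, where
$$\delta=t(2,18,1)-(18,1,2).$$
On all other cones in the open orthant it is $-(1,1,1)$. At a boundary point $x\neq0$, its $i$-th coordinate is $1$ if $x_i=0$ and $-K$ otherwise. Take any admissible rates with these drifts.

The four linear forms defining $\omega$ take the values $35t$, $-14$, $t-2$ and $13(t-9)$ on $\delta$. So the three walls spanned by $e_i,g_i$ are crossing, all other walls are sliding, and no cell is an exit of a ray.

On the wall $\{x_3=0\}$, the vector $v^w$ is a positive multiple of $(2t-54,18t-37,0)$, whose first two entries are negative. Hence the axes have no exit and are ergodic. On the wall spanned by $g_1,g_2$, the vector $v^w$ is a positive multiple of
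$$\delta-(9-t)(1,1,1)=(4t-1)g_2-(t+5)g_1 .$$
Each ray $g_i$ thus has one entrance and one exit. The graph is a single circuit with gains $(4t-1)/(t+5)<1$, so $(S_3)$ holds.

Condition $(A_1)$ holds as well. Near a point $x\notin\overline{J\omega}$ the possible drifts are $\delta$, $J^2\delta$, $-(1,1,1)$, $(-K,-K,1)$, $(-K,1,-K)$ and $(-K,1,1)$. The vector $(1,0,3)$ has a negative scalar product with each of them, and a positive one with $x$. The closures of the three outer cells have only $0$ in common, so symmetry covers every $x\neq0$. Since $v^\sigma$ is an average of the drifts near any point of $\sigma$, this rules out $v^\sigma\in\sigma\cup\{0\}$ and gives $(S_1)$.

Projection along $\delta$ sends $y=(18,1,2)$ to $tJy$, and $y'=(4t-1,t-2,2t-4)$ to $\frac52Jy'$. The point $y$ lies on the wall spanned by $e_1,g_1$, while $\pm y'$ are outside the orthant. So there is exactly one cycle, with $\mu=t^3$ and $\nu=(5/2)^3$. Assumptions $(H_1)$--$(H_5)$ hold. By Theorem~\ref{thm:main}, $X$ is positive recurrent for $1<t<\sqrt{5/2}$ and null recurrent for $\sqrt{5/2}<t<2$.
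\end{example}

\begin{remark}
For every $t$ in Example~\ref{ex:cycle}, the fluid limit from $y$ tends to infinity. The first range of $t$ shows that stability of all fluid limits is not necessary for positive recurrence. The second shows that $(A_1)$ is not sufficient.
\end{remark}

\subsection{Random scattering}

\begin{example}
Cut the orthant by the plane $x_1=x_2$. Let the drift be $(-2,-1,-1)$ on the cell $\{x_1>x_2\}$ and $(-1,-2,-1)$ on the other cell. All five walls are sliding. On the cones whose closure contains $e_3$, take rates that are symmetric under the exchange of $x_1$ and $x_2$.

On the interior wall take the drift $(0,0,K)$, increasing $K$ through $\lambda_3$, which does not affect $\pi^w$. For large $K$ the slide goes from $e_1+e_2$ to $e_3$. On a boundary wall, $v^w$ can be prescribed freely through the tangent rates. Let the slides go from $e_3$ to $e_i$ and then to $e_1+e_2$, for $i=1,2$.

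The graph has two simple circuits, and by symmetry each is chosen at $e_3$ with probability $1/2$. Their products of gains $G_1,G_2$ can be given any positive values through the two walls in $\{x_3=0\}$. Suppose $G_1,G_2\ne1$. By Theorem~\ref{thm:main}, $X$ is positive recurrent if $G_1+G_2<2$ and transient if $G_1G_2>1$. It is null recurrent otherwise, including on the two boundary curves.
\end{example}

\section{Conclusions}\label{sec:concl}

For every rational polyhedral partition of $\R_+^3$ and almost all positive rates, Theorem~\ref{thm:main} decides between positive recurrence, null recurrence and transience. Here ``almost all'' refers to all rates jointly, so for a model with tied rates one has to check $(H_1)$--$(H_5)$ directly. We have not treated irrational partitions, the degenerate cases excluded by these assumptions, or dimension $4$ and higher, where the planar argument of Lemma~\ref{lem:PB} is not available.

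\end{document}
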